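# Two-to-Infinity Singular Subspace Recovery via a Single Moment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the two-to-infinity subspace recovery theorem on which Jedra, Réveillard, Stojanovic and Proutiere (2024) base their algorithms for low-rank bandits. The theorem concerns the truncated SVD of a low-rank matrix whose entries are sampled with replacement, non-uniformly and with subgaussian noise. Our proof consists of one moment bound and one geometric series. The moment is expanded over the samples, which are independent, so the dependence between matrix entries never has to be addressed. We use no Poisson approximation, leave-one-out argument, matrix concentration inequality or Davis–Kahan theorem. The proof also strengthens the theorem: the condition number disappears, and the factor $\log^3((m+n)T/\delta)$ becomes $\log((m+n)/\delta)$ in both the error bound and the sample requirement.

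## 1. Introduction

In a contextual low-rank bandit, the mean rewards form an unknown $m\times n$ matrix $M$ of rank $r$, and each round reveals one noisy entry. Jedra et al. (2024) design algorithms that first estimate the singular subspaces of $M$ and then solve a misspecified linear bandit. Their main theorem (Theorem 4.1 there) bounds the largest row of the subspace estimation error. Their upper bounds for policy evaluation, best policy identification and regret minimization all rest on it.

The theorem involves two kinds of dependence. The entries of the empirical matrix depend on each other, because the total number of samples is fixed. The estimated subspaces also depend on each row of the noise. The original proof treats the first with a Poisson approximation and the second with a leave-one-out analysis. We show that neither tool is needed. Specifically:

*(a) A single probabilistic estimate.* We bound the moments of the rows of $E^kA$, where $E$ is the symmetrized noise and $A$ is any fixed matrix (Lemma A.1). The bound comes from row sums: a sample costs an expected row sum the first time it appears in a product, and a worst-case row sum afterwards. Taking $A=I$ also controls the operator norm of $E$.

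*(b) Subspace recovery.* A geometric series turns this estimate into a stronger form of the theorem, with explicit constants (Theorem 4.1). The entire proof is in Appendix A. Beyond elementary algebra and counting, it uses only the inequalities of Markov and Weyl.

*(c) Low-rank bandits.* The same series bounds the entrywise estimation error and the misspecification. We derive the resulting bandit guarantees in Section 5.

**Notation.** We write $\|A\|$ for the operator norm, $\|A\|_{\mathrm F}$ for the Frobenius norm, $\|A\|_{\max}$ for the largest absolute entry, and $\|A\|_{2\to\infty}$ for the largest Euclidean norm of a row $A_{i,:}$. Entries are written $A_{i,j}$ or $A(i,j)$. We often use
$$\|A\|_{2\to\infty}\le\|A\|,\qquad \|AB\|_{2\to\infty}\le\|A\|_{2\to\infty}\|B\|.$$
The symmetric dilation
$$\mathcal D(A)=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix}$$
has the same operator norm as $A$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, $\wedge$ and $\vee$ denote minimum and maximum, and $N=m+n$.

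## 2. Related Work

**Leave-one-out analysis.** The standard route to row-wise bounds compares the estimated subspace with auxiliary subspaces, each independent of one row of the noise (Abbe et al., 2020; Chen et al., 2021). Stojanovic et al. (2023) carry this method over to uniform sampling with replacement through a Poisson approximation. Jedra et al. (2024, Appendix B) adapt that proof to non-uniform sampling. They pass to a compound Poisson model, invoke two concentration bounds derived from a truncated matrix Bernstein inequality, and solve coupled inequalities involving $m+n$ auxiliary eigenspaces. They then convert the result into a bound on projectors, using the matrix sign function and the Davis–Kahan theorem. From this proof we keep only the dilation.

**Series expansions.** The plan of expanding eigenvectors in powers of the noise and bounding those powers by moments is due to earlier work. It appears in Erdős et al. (2013), Jain and Netrapalli (2015) and Eldridge et al. (2018). Tran and Vu (2025) develop a version based on contour integrals. Jain and Netrapalli (2015) is the closest to our argument, and the series in our Appendices A.3 and B.1 are matrix forms of their expansion. Both they and Tran and Vu obtain entrywise bounds free of the condition number.

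These four papers assume independent entries, so their bounds do not apply directly to the present model. Their moment computations track which entries coincide along a family of walks, and they need a separate estimate for the operator norm. Row-wise bounds on powers of the noise also appear, together with expansions of spectral projectors, in Xia and Yuan (2021) for a debiased matrix completion estimator and in Zhou and Chen (2023) for heteroskedastic PCA.

**What is different here.** Expanding a moment over independent summands and discarding those that occur once is classical, as is summing out the vertices of a tree one at a time. Our contribution is to apply these devices to the samples, using only two bounds on row sums. It then does not matter where the walks intersect. One computation handles the dependent entries, the non-uniform sampling, the unbounded noise and the operator norm.

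## 3. Model and Objective

Let $M=U\Sigma V^\top\in\mathbb R^{m\times n}$ be a compact SVD, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. The condition number and incoherence of $M$ are
$$\kappa=\sigma_1/\sigma_r,\qquad \mu=\sqrt{m/r}\,\|U\|_{2\to\infty}\vee\sqrt{n/r}\,\|V\|_{2\to\infty}.$$
Set $\nu=\|U\|_{2\to\infty}\vee\|V\|_{2\to\infty}$. Since $\|U\|_{\mathrm F}^2=r\ge 1$, we have
$$N^{-1/2}\le\nu\le\mu\sqrt{r/(m\wedge n)}.\tag{1}$$

**Observations.** For $t\in[T]$, the learner sees a position $(i_t,j_t)$ and the value $M_{i_t,j_t}+\xi_t$. The triples $(i_t,j_t,\xi_t)$ are i.i.d. The position has a known law $\omega$ with $\omega_{\min}=\min_{i,j}\omega_{i,j}>0$. Given the position, the noise is centered and $\sigma$-subgaussian:
$$\mathbb E[e^{\lambda\xi_t}\mid i_t,j_t]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R.$$
This includes the model of Jedra et al. (2024), in which the noise is independent of the position. We set $L=\|M\|_{\max}\vee\sigma$. The objective is to estimate $UU^\top$ and $VV^\top$ accurately in every row.

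## 4. Singular Subspace Recovery

### 4.1. Subspace Estimation

We analyze the estimator of Jedra et al. (2024) without modification. Form
$$\widetilde M=\frac1T\sum_{t=1}^T\frac{M_{i_t,j_t}+\xi_t}{\omega_{i_t,j_t}}\,e_{i_t}e_{j_t}^\top,$$
and let $\widehat M=\widehat U\widehat\Sigma\widehat V^\top$ be its rank-$r$ truncated SVD. The recovery error is
$$\epsilon_{\text{Sub-Rec}}=\|UU^\top-\widehat U\widehat U^\top\|_{2\to\infty}\vee\|VV^\top-\widehat V\widehat V^\top\|_{2\to\infty}.$$

### 4.2. Guarantees in the Two-to-Infinity Norm

For $\delta\in(0,1)$, define
$$K=\lceil\log_2(N/\delta)\rceil,\qquad \gamma=96L\sqrt{\frac{NK}{T\omega_{\min}}}.$$

**Theorem 4.1 (Subspace recovery).** *Suppose that $\gamma\le\sigma_r/4$, that is,*
$$T\ge384^2\,\frac{L^2(m+n)}{\sigma_r^2\,\omega_{\min}}\,K.\tag{2}$$
*Then, with probability at least $1-\delta$,*
$$\epsilon_{\text{Sub-Rec}}\le\frac{6\nu\gamma}{\sigma_r}\le576\sqrt{\frac{L^2\mu^2r(m+n)}{\sigma_r^2\,T\omega_{\min}(m\wedge n)}\,K}.\tag{3}$$

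Theorem 4.1 of Jedra et al. (2024) asserts that, with the same probability,
$$\epsilon_{\text{Sub-Rec}}\lesssim\sqrt{\frac{L^2\mu^2\kappa^2r(m+n)}{\sigma_r^2\,T\omega_{\min}(m\wedge n)}\log^3\frac{NT}{\delta}}\qquad\text{when}\qquad T\gtrsim\frac{L^2(m+n)}{\sigma_r^2\,\omega_{\min}}\log^3\frac{NT}{\delta}.$$
Since $\kappa\ge1$ and $K\le2\log_2(N/\delta)\le2\log_2^3(NT/\delta)$, their statement follows from ours for every value of the parameters. We have not optimized the constants.

The idea of the proof is as follows. Let $S$ and $E$ be the dilations of $M$ and $\widetilde M-M$. The estimated projector can be written as $\sum_{k\ge0}E^kSH^{k+1}$, where $H$ is a random matrix of norm about $1/\sigma_r$. The matrix $H$ depends on the data in a complicated way. However, it multiplies on the right, so operator norm bounds suffice for it. The only row-wise estimates needed are for powers of $E$ applied to a fixed matrix. These are polynomials in independent summands, and their moments can be bounded directly.

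## 5. Consequences for Low-Rank Bandits

The results of this section are proved in Appendix B. They play no part in the proof of Theorem 4.1.

### 5.1. Entrywise Error and Misspecification

Jedra et al. (2024), building on Jun et al. (2019), use the following reduction. Consider the space of matrices $X$ with $(I-\widehat U\widehat U^\top)X(I-\widehat V\widehat V^\top)=0$, which has dimension $d=rN-r^2$. Let $\phi_{i,j}$ and $\theta$ be the orthogonal projections of $e_ie_j^\top$ and $M$ onto this space. Then $\|\phi_{i,j}\|_{\mathrm F}\le1$ and $\|\theta\|_{\mathrm F}\le\sqrt{mn}\|M\|_{\max}$, and
$$|M_{i,j}-\langle\phi_{i,j},\theta\rangle|\le\epsilon_{\max}:=\|(I-\widehat U\widehat U^\top)M(I-\widehat V\widehat V^\top)\|_{\max}.$$

**Corollary 5.1.** *Under (2), with probability at least $1-\delta$,*
$$\|\widehat M-M\|_{\max}\le10\nu^2\gamma\qquad\text{and}\qquad\epsilon_{\max}\le36\nu^2\gamma^2/\sigma_r.$$

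The value of a policy is a convex combination of entries of $M$. On the event of Corollary 5.1, substituting $\widehat M$ for $M$ therefore evaluates every policy to within $10\nu^2\gamma$. On the same event, the policy that is greedy for $\widehat M$ is $20\nu^2\gamma$-optimal.

### 5.2. Regret Minimization

Now let the contexts $i_t$ be i.i.d. with law $\rho$, where $\rho_{\min}=\min_i\rho_i>0$, and let the learner choose the arms $j_t$. The regret is $R(T)=\sum_{t\le T}\mathbb E[\max_jM_{i_t,j}-M_{i_t,j_t}]$.

The algorithm RS-RMIN of Jedra et al. (2024) plays uniformly for $T_1$ rounds and computes $\widehat U,\widehat V$. It then runs the SupLinUCB variant of Takemura et al. (2021) with the features $\phi_{i,j}$.

**Corollary 5.2.** *Let $K=\lceil\log_2(NT)\rceil$, and let*
$$f\ge L\mu^2\kappa\,r^{5/4}\,\frac{N^{3/4}(mn)^{1/4}}{\sqrt{m\rho_{\min}(m\wedge n)}}\,\sqrt T.$$
*With $T_1=T\wedge\lceil384\sqrt K f/\|M\|_{\max}\rceil$, RS-RMIN satisfies $R(T)=\widetilde O(f)$ for all $T\ge1$. Here $\widetilde O$ hides logarithmic factors in $T,m,n$ and $L/\sigma$.*

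Taking $f$ equal to the displayed expression with $\kappa^2$ in place of $\kappa$ gives Theorem 8.1 of Jedra et al. (2024). Like that theorem, the corollary relies on the regret bound of Takemura et al. (2021).

## 6. Conclusion

Two-to-infinity subspace recovery under sampling with replacement follows from a moment expansion over the samples and a geometric series. The resulting bound has a single logarithm and no condition number. As in the original theorem, it scales with $\|M\|_{\max}\vee\sigma$, because the random sampling perturbs $\widetilde M$ even when the rewards are noiseless.

## References

- Abbe, E., Fan, J., Wang, K., and Zhong, Y. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 2020.
- Chen, Y., Chi, Y., Fan, J., and Ma, C. Spectral methods for data science: A statistical perspective. *Foundations and Trends in Machine Learning*, 2021.
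- Eldridge, J., Belkin, M., and Wang, Y. Unperturbed: spectral analysis beyond Davis–Kahan. *ALT*, 2018.
- Erdős, L., Knowles, A., Yau, H.-T., and Yin, J. Spectral statistics of Erdős–Rényi graphs I: Local semicircle law. *Annals of Probability*, 2013.
- Jain, P. and Netrapalli, P. Fast exact matrix completion with finite samples. *COLT*, 2015.
- Jedra, Y., Réveillard, W., Stojanovic, S., and Proutiere, A. Low-rank bandits via tight two-to-infinity singular subspace recovery. *ICML*, 2024. arXiv:2402.15739.
- Jun, K.-S., Willett, R., Wright, S., and Nowak, R. Bilinear bandits with low-rank structure. *ICML*, 2019.
- Stojanovic, S., Jedra, Y., and Proutiere, A. Spectral entry-wise matrix estimation for low-rank reinforcement learning. *NeurIPS*, 2023.
- Takemura, K., Ito, S., Hatano, D., Sumita, H., Fukunaga, T., Kakimura, N., and Kawarabayashi, K. A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*, 2021.
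- Tran, B. and Vu, V. Fast exact recovery of noisy matrix from few entries: the infinity norm approach. arXiv:2501.19224, 2025.
- Xia, D. and Yuan, M. Statistical inferences of linear forms for noisy matrix completion. *Journal of the Royal Statistical Society, Series B*, 2021.
- Zhou, Y. and Chen, Y. Deflated HeteroPCA: Overcoming the curse of ill-conditioning in heteroskedastic PCA. arXiv:2303.06198, 2023.

## Appendix A. Singular Subspace Recovery

We work with the symmetric $N\times N$ matrices
$$S=\mathcal D(M),\qquad E=\mathcal D(\widetilde M-M),$$
$$P=\operatorname{diag}(UU^\top,VV^\top),\qquad\widehat P=\operatorname{diag}(\widehat U\widehat U^\top,\widehat V\widehat V^\top).$$
They satisfy $S=PS=SP$, $\|P\|_{2\to\infty}=\nu$ and $\epsilon_{\text{Sub-Rec}}=\|\widehat P-P\|_{2\to\infty}$.

### A.1. Proof of Theorem 4.1

The theorem follows from two lemmas, proved in Appendices A.2 and A.3. The second is deterministic.

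**Lemma A.1 (Moment bound).** *Let $A$ be a deterministic matrix with $N$ rows, and let $u\in[N]$. For all integers $k,p\ge1$ with $q:=2pk\le NT\omega_{\min}$,*
$$\mathbb E\|e_u^\top E^kA\|_2^{2p}\le\left(12L\sqrt{\frac{Nq}{T\omega_{\min}}}\right)^{q}\|A\|_{2\to\infty}^{2p}.$$

**Lemma A.2 (From powers to projectors).** *Suppose that $\gamma\le\sigma_r/4$ and that*
$$\|E\|\le\gamma,\qquad\|E^kP\|_{2\to\infty}\le\gamma^k\nu\quad\text{for all }k\ge1.\tag{4}$$
*Then $\|\widehat P-P\|_{2\to\infty}\le6\nu\gamma/\sigma_r$.*

By Lemma A.2 and (1), it suffices to show that (4) holds with probability at least $1-\delta$.

Since $\sigma_r\le\|M\|_{\mathrm F}\le LN$, condition (2) implies $4K\le NT\omega_{\min}$. For $1\le k\le K$, take $p=\lceil K/k\rceil$, so that $2K\le q\le4K$. Lemma A.1 then applies, and the quantity in its parentheses is at most $\gamma/4$. Markov's inequality gives
$$\mathbb P\left(\|e_u^\top E^kA\|_2>(\gamma/2)^k\|A\|_{2\to\infty}\right)\le2^{-q}\le4^{-K}.$$
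Apply this for every $u$, first with $A=P$ and all $k\le K$, then with $A=I$ and $k=K$. Outside an event of probability at most $N(K+1)4^{-K}\le N2^{-K}\le\delta$, we obtain
$$\|E^kP\|_{2\to\infty}\le(\gamma/2)^k\nu\quad(k\le K),\qquad\|E^K\|_{2\to\infty}\le(\gamma/2)^K.$$
As $E$ is symmetric and $N\le2^K$, the last bound yields
$$\|E\|^K=\|E^K\|\le\sqrt N\,(\gamma/2)^K\le(\gamma/\sqrt2)^K.$$
Thus $\|E\|\le\gamma/\sqrt2$. For $k>K$, it follows from this and (1) that
$$\|E^kP\|_{2\to\infty}\le2^{-k/2}\gamma^k\le N^{-1/2}\gamma^k\le\nu\gamma^k.$$
This proves (4). ∎

### A.2. Proof of Lemma A.1

**Step 1: Bounds for one sample.** Let $Y_t=e_{i_t}e_{j_t}^\top/\omega_{i_t,j_t}$. Its expectation is the all-ones $m\times n$ matrix $J$. Define
$$X_t=\tfrac1T\mathcal D\big((M_{i_t,j_t}+\xi_t)Y_t-M\big),\qquad Z_t=\tfrac1T\mathcal D(Y_t+J),\qquad w_t=L+|\xi_t|.$$
The matrices $X_t$ are independent and centered, $E=\sum_tX_t$, and $|X_t(x,y)|\le w_tZ_t(x,y)$ for all $x,y$. The nonnegative matrix $Z_t$ depends only on the position $(i_t,j_t)$. Since $m\vee n\le mn\le1/\omega_{\min}$, every row $x$ satisfies
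$$\sum_yZ_t(x,y)\le\frac2{T\omega_{\min}},\qquad\sum_y\mathbb EZ_t(x,y)\le\frac{2N}T.\tag{5}$$
Using $e^{|z|}\le e^z+e^{-z}$ and $\sigma\le L$, we get $\mathbb E[e^{w_t/L}\mid i_t,j_t]\le2e^{3/2}<9$. Hence, for every integer $b\ge2$,
$$\mathbb E[w_t^b\mid i_t,j_t]\le9\,b!\,L^b\le b!\,(3L)^b.\tag{6}$$

**Step 2: Expansion over the samples.** By scaling, assume $\|A\|_{2\to\infty}\le1$. We have
$$\|e_u^\top E^kA\|_2^2=\sum_{y,y'}E^k(u,y)\,E^k(u,y')\,\langle A_{y,:},A_{y',:}\rangle.$$
The $p$-th power of this expression is a sum over $2p$ walks of length $k$ starting at $u$, with deterministic coefficients of absolute value at most $1$.

List the $q$ steps of these walks, one walk after another. Step $a$ goes from $x_a^-$ to $x_a$, where $x_a^-=u$ if $k$ divides $a-1$, and $x_a^-=x_{a-1}$ otherwise. Substituting $E=\sum_tX_t$ at every step gives
$$\mathbb E\|e_u^\top E^kA\|_2^{2p}\le\sum_{\mathbf t\in[T]^q}F(\mathbf t),\qquad F(\mathbf t):=\sum_{x\in[N]^q}\Big|\mathbb E\prod_{a=1}^qX_{t_a}(x_a^-,x_a)\Big|.$$
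If some sample index occurs exactly once in $\mathbf t$, then $F(\mathbf t)=0$ by independence and centering. We may therefore assume that $\mathbf t$ takes $s\le q/2$ distinct values, with multiplicities $b_1,\dots,b_s\ge2$.

**Step 3: Summing over the walks.** Fix such a sequence $\mathbf t$. Set $G_0=1$ and
$$G_\ell=\mathbb E\sum_{x_1,\dots,x_\ell}\ \prod_{a=1}^{\ell}Z_{t_a}(x_a^-,x_a)\qquad(1\le\ell\le q).$$
Given all the positions, the $w_t$ are independent. Thus (6) gives $F(\mathbf t)\le(3L)^q\,b_1!\cdots b_s!\,G_q$.

In $G_\ell$, the variable $x_\ell$ appears only in the last factor. Summing over it produces a row sum of $Z_{t_\ell}$, which we bound by (5) in one of two ways.

- If $t_\ell\notin\{t_1,\dots,t_{\ell-1}\}$, then $Z_{t_\ell}$ is independent of the other factors. The bound on expected row sums gives $G_\ell\le\frac{2N}{T}G_{\ell-1}$.
- Otherwise, the deterministic bound gives $G_\ell\le\frac{2}{T\omega_{\min}}G_{\ell-1}$.

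The first case occurs exactly $s$ times. Therefore
$$F(\mathbf t)\le(6L)^q\,b_1!\cdots b_s!\left(\frac NT\right)^s\left(\frac1{T\omega_{\min}}\right)^{q-s}.\tag{7}$$

**Step 4: Summing over the samples.** There are $\binom Ts\le T^s/s!$ choices for the set of values of $\mathbf t$, and at most $\binom{q-1}{s-1}$ choices for their multiplicities. Each such choice corresponds to $q!/(b_1!\cdots b_s!)$ sequences, which cancels the factorials in (7). Since $q!/s!\le q^{q-s}$,
$$\sum_{\mathbf t}F(\mathbf t)\le(6L)^q\sum_{s=1}^{q/2}\binom{q-1}{s-1}N^s\left(\frac q{T\omega_{\min}}\right)^{q-s}\le(12L)^q\left(\frac{Nq}{T\omega_{\min}}\right)^{q/2}.$$
In the last step, the binomial coefficients sum to at most $2^q$. The remaining factor is largest at $s=q/2$ because $q/(T\omega_{\min})\le N$. ∎

### A.3. Proof of Lemma A.2

**Step 1: The series.** Weyl's inequality states that $|\sigma_j(\widetilde M)-\sigma_j(M)|\le\|\widetilde M-M\|$ for all $j$. It gives $\sigma_r(\widetilde M)\ge3\sigma_r/4$ and $\|\widetilde M-\widehat M\|\le\gamma$.

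Let $H=\mathcal D(\widehat U\widehat\Sigma^{-1}\widehat V^\top)$. The equations $\widetilde M\widehat V=\widehat U\widehat\Sigma$ and $\widetilde M^\top\widehat U=\widehat V\widehat\Sigma$ imply
$$(S+E)H=\widehat P,\qquad(S+E)(I-\widehat P)=\mathcal D(\widetilde M-\widehat M).$$
Consequently,
$$\gamma\|H\|\le\frac{4\gamma}{3\sigma_r}\le\frac13,\qquad\|SH\|=\|\widehat P-EH\|\le\frac43,\qquad\|S(I-\widehat P)\|\le2\gamma.\tag{8}$$
Since $H=\widehat PH$, we have $\widehat P=SH+E\widehat PH$. Iterate this identity. The remainder $E^k\widehat PH^k$ has norm at most $3^{-k}$, so
$$\widehat P=\sum_{k\ge0}E^kSH^{k+1}.\tag{9}$$

**Step 2: Bounding the terms.** Write $E^kSH^{k+1}=(E^kP)(SH)H^k$. By (4) and (8), the terms with $k\ge1$ contribute
$$\|\widehat P-SH\|_{2\to\infty}\le\frac43\,\nu\sum_{k\ge1}(\gamma\|H\|)^k\le2\nu\gamma\|H\|.$$
For the term $k=0$, we use
$$SH-P=P(SH-I)=-P\big(EH+P(I-\widehat P)\big).$$
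Every vector $x$ satisfies $\|Sx\|_2\ge\sigma_r\|Px\|_2$, so (8) gives $\|P(I-\widehat P)\|\le2\gamma/\sigma_r$. Hence
$$\|SH-P\|_{2\to\infty}\le\nu\gamma\|H\|+2\nu\gamma/\sigma_r.$$
Adding the two bounds and using $\|H\|\le4/(3\sigma_r)$ gives $\|\widehat P-P\|_{2\to\infty}\le6\nu\gamma/\sigma_r$. ∎

## Appendix B. Proofs of Results from Section 5

### B.1. Proof of Corollary 5.1

We work on the event (4). Set
$$C_0=SHS-S=-(I-\widehat P)S-EHS,\qquad C_j=SH^{j+1}S\quad(j\ge1).$$
Then $C_j=PC_jP$ for every $j\ge 0$, and (8) gives
$$\|C_0\|\le\tfrac{10}3\gamma,\qquad\gamma^j\|C_j\|\le\gamma^j\|SH\|^2\|H\|^{j-1}\le\tfrac{16}9\,3^{1-j}\gamma\quad(j\ge1).$$

Let $\widehat S=\mathcal D(\widehat M)$, so that $\widehat S=\widehat P\widehat S\widehat P$ and $H\widehat SH=H$. Substituting (9) and its transpose yields $\widehat S-S=\sum_{k,l\ge0}E^kC_{k+l}E^l$. By (4),
$$\|\widehat M-M\|_{\max}\le\nu^2\sum_{j\ge0}(j+1)\gamma^j\|C_j\|\le\left(\tfrac{10}3+\tfrac{16}9\cdot\tfrac{15}4\right)\nu^2\gamma=10\nu^2\gamma.$$

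Similarly, $W:=(\widehat P-I)S=\sum_{k\ge0}E^kC_k$ satisfies
$$\|W\|_{2\to\infty}\le\left(\tfrac{10}3+\tfrac{16}9\cdot\tfrac32\right)\nu\gamma=6\nu\gamma.$$
The pseudoinverse $S^\dagger$ has norm $1/\sigma_r$, and $(I-\widehat P)S(I-\widehat P)=WS^\dagger W^\top$. Therefore $\epsilon_{\max}\le\|W\|_{2\to\infty}^2/\sigma_r\le36\nu^2\gamma^2/\sigma_r$. ∎

### B.2. Proof of Corollary 5.2

We follow the regret decomposition of Jedra et al. (2024). We use Theorem 1 of Takemura et al. (2021), restated as Theorem G.1 by Jedra et al., in the following form.

> Consider a contextual bandit with $n$ arms per round, $\sigma$-subgaussian noise, and mean rewards bounded in absolute value by $B$. Suppose each mean reward is within $\epsilon_{\max}$ of $\langle\phi,\theta\rangle$, where the arm's feature $\phi\in\mathbb R^d$ has norm at most $1$ and $\|\theta\|_2\le B_\theta$. Then their variant of SupLinUCB has expected regret $O(\sigma\sqrt{dT}+\epsilon_{\max}\sqrt d\,T+dB)$ over $T$ rounds, up to logarithmic factors in $T,n,d$ and $B_\theta/\sigma$.

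Take $B=\|M\|_{\max}$ and $B_\theta=\sqrt{mn}\,B$.

**Step 1: The exploration phase.** This phase costs at most $2BT_1=\widetilde O(f)$. If $T_1=T$, the proof is complete, so assume $T_1<T$.

Uniform exploration gives $\omega_{\min}=\rho_{\min}/n$. Moreover, $B\le\sigma_1\|U\|_{2\to\infty}\|V\|_{2\to\infty}$ implies
$$\frac1{\sigma_r}\le\frac{\kappa\mu^2r}{B\sqrt{mn}}.\tag{10}$$
It follows that
$$T_1\ge\frac{T_1^2}T\ge384^2K\,\frac{L^2\mu^4\kappa^2r^2N}{B^2\,m\rho_{\min}}\ge\left(384^2\frac{L^2NK}{\sigma_r^2\,\omega_{\min}}\right)\vee d.$$
Corollary 5.1 therefore applies to the first $T_1$ samples with $\delta=1/T$. Its failure event adds at most $2B$ to the regret.

**Step 2: The linear bandit phase.** Condition on a first phase for which the conclusion of Corollary 5.1 holds. We have $dB\le BT_1=\widetilde O(f)$ and $\sigma\sqrt{dT}\le f$. By (1) and (10),
$$\epsilon_{\max}\sqrt d\,T\lesssim\frac{\mu^2r}{m\wedge n}\cdot\frac{L^2NKn}{T_1\rho_{\min}}\cdot\frac{\kappa\mu^2r}{B\sqrt{mn}}\cdot\sqrt{rN}\,T\le\frac{Kf^2}{BT_1}\le\sqrt K\,f.$$
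All three terms in the SupLinUCB bound are thus $\widetilde O(f)$. ∎
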